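# SEMISMOOTH NEWTON METHODS FOR NON-SYMMETRIC CRACK PROBLEMS: CONVEXITY AND AN EXPONENTIAL LOWER BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-dual active set method is studied for linear finite element discretizations of the scalar crack problem with non-penetration. The body is a polygon with traction boundary conditions, and the crack consists of collinear interior segments. For symmetric configurations, an M-matrix property of the stiffness matrix is known to give monotone convergence in a linear number of steps. It is shown that symmetry can be replaced by convexity: on fine meshes that are uniform near the crack, the Schur complement is an M-matrix for every such crack if and only if the polygon is convex. For polygons with holes the method can fail, although the stiffness matrix is an M-matrix. With four cracks it can cycle, and with $n$ cracks it can need more than $2^{n/13}$ steps to terminate. Both examples start from the unconstrained solution and persist under uniform refinement. The coarsest mesh in the second example has size polynomial in $n$.

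AMS Subject Classification: 90C33, 49M15, 65N30, 74R10.

## 1. Introduction

Discretized crack problems with non-penetration take the form

$$\text{minimize}\quad \tfrac12u^\top Lu-f^\top u\quad\text{subject to } u\in\mathbb R^N,\ \Lambda u\ge0. \tag{1}$$

Here $L$ is symmetric and positive definite. The matrix $\Lambda$ has full row rank, and its rows, indexed by a set $B$, form differences of two unknowns. The solution $u^*$ and the contact pressure $p^*$ are determined by

$$Lu^*-\Lambda^\top p^*=f,\qquad \Lambda u^*\ge0,\quad p^*\ge0,\quad (p^*)^\top\Lambda u^*=0. \tag{2}$$

We consider the scalar model. Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz polygon, possibly with holes. A *straight crack* $\Gamma\subset\Omega$ is a finite union of disjoint closed segments on one line, which we take as the $x$-axis. Put

$$a(u,v)=\int_{\Omega\setminus\Gamma}\nabla u\cdot\nabla v,\qquad \langle g,v\rangle=\int_{\partial\Omega}gv,$$

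where the traction $g\in L^2(\partial\Omega)$ has mean zero. The problem is

$$\text{minimize}\quad \tfrac12a(u,u)-\langle g,u\rangle\quad\text{subject to } u\in H^1(\Omega\setminus\Gamma)/\mathbb R,\ \ [\![u]\!]\ge0\text{ on }\Gamma, \tag{3}$$

with $[\![u]\!]$ the upper trace minus the lower trace. We use linear finite elements, double the nodes of $\Gamma$ other than the tips, and fix one nodal value off $\Gamma$. This gives (1), with $B$ the set of doubled nodes. On a uniform mesh of right triangles, $L$ is a nonsingular M-matrix.

The primal-dual active set method for (2) is a semismooth Newton method [8]. Hintermüller, Kovtunenko and Kunisch [10, Thm. 3.1], extending [8], proved that it converges globally and monotonically if $L$ is an M-matrix and the constraints are sign conditions on some of the unknowns. Cracks enter their framework through a symmetry assumption, which turns the jump condition into a sign condition on one half of the body. Jump constraints are treated in [9, 11], where convergence is derived from conditions on the discrete matrices. For planar cracks in isotropic solids, a Papkovich–Neuber representation leads to monotone convergence [12].

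On the negative side, the method can cycle for P-matrices [1] and for symmetric positive definite matrices [4]. The matrices in those examples are not M-matrices. Papadopoulos and Hintermüller [15] study the growth of iteration counts under mesh refinement. For Signorini-type problems they observe about one more step per refinement.

In this paper we ask how far the result of [10] extends once symmetry is dropped. We obtain two answers for problem (3).

First, symmetry can be replaced by convexity. If $\Omega$ is convex, the monotone convergence result holds for every straight crack on all sufficiently fine meshes that are uniform near the crack. Every non-convex polygon contains a single segment for which it fails on such meshes, for a suitable load vector and initial guess.

Second, the M-matrix property of $L$ alone guarantees neither convergence nor a polynomial bound on terminating runs. We construct a polygon with holes and four cracks on which the method cycles. For infinitely many $n$ we construct one with $n$ cracks on which it terminates after more than $2^{n/13}$ steps. The loads do not depend on the mesh, the initialization is that of [10], and the run is the same on every uniform refinement of a mesh of polynomial size.

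To our knowledge both results are new. The second uses the correspondence between quadratic programs and networks of resistors and diodes, which goes back to Dennis [5]. The idea of making an iteration simulate a binary counter is taken from the lower bounds of Friedmann [7] and Fearnley [6] for strategy and policy iteration. The counter used here is a different one.

Section 2 states the algorithm and reduces it to the crack. Section 3 contains the characterization of convex domains. The examples are constructed in Section 4.

## 2. The algorithm and the Schur complement

Fix $\alpha>0$. The multiplier used in [10] corresponds to $-p$.

**Algorithm 1.**

(0) *Choose $(u^0,p^0)$ and put $k=0$.*

(1) *Put $A^k=\{i\in B:(\Lambda u^k)_i-\alpha p_i^k<0\}$.*

(2) *Stop if $k\ge1$ and $A^k=A^{k-1}$.*

(3) *Compute $(u^{k+1},p^{k+1})$ from*

$$Lu-\Lambda^\top p=f,\qquad (\Lambda u)_i=0\ \ (i\in A^k),\qquad p_i=0\ \ (i\notin A^k). \tag{4}$$

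(4) *Increase $k$ by one and return to step 1.*

For $k\ge1$, step 1 does not depend on $\alpha$ and reads

$$A^k=\{i\notin A^{k-1}:(\Lambda u^k)_i<0\}\cup\{i\in A^{k-1}:p_i^k>0\}. \tag{5}$$

Hence the last iterate of a terminating run solves (2). We call $u^0=L^{-1}f$, $p^0=0$ the *standard initialization*. For this choice (5) also holds at $k=0$, with $A^{-1}=\emptyset$.

The *Schur complement* on the crack is the symmetric positive definite matrix

$$S=(\Lambda L^{-1}\Lambda^\top)^{-1},\qquad b^\top Sb=\min\{u^\top Lu:\Lambda u=b\}.$$

The first equation in (4) gives $S\Lambda u-p=\tilde f$ with $\tilde f=S\Lambda L^{-1}f$. Every vector $\tilde f$ occurs, since one may take $f=\Lambda^\top\tilde f$. The matrix $S$ is a nonsingular M-matrix exactly when its off-diagonal entries are non-positive. The monotonicity and feasibility properties of interest are

$$\Lambda u^*\ge\Lambda u^{k+1}\ge\Lambda u^k\quad(k\ge1),\qquad \Lambda u^k\ge0\quad(k\ge2). \tag{6}$$

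**Proposition 2.1.** *If $S$ is an M-matrix, then (6) holds for all loads and initial data, and Algorithm 1 stops with $k\le|B|+2$. Otherwise both properties in (6) fail for some load vector and some initial data.*

*Proof.* If $S$ is an M-matrix, (6) is [10, Thm. 3.1] applied to the unknown $\Lambda u$. By (5) and (6) we have $A^1\supseteq A^2\supseteq\dots$, which gives the bound on $k$.

Now let $S_{ij}>0$ with $i\ne j$. Take $\tilde f_i=\epsilon>0$, $\tilde f_j=1$ and $\tilde f_l=-C$ for all other $l$. Choose the initial data so that $A^0=B\setminus\{i\}$. Then $(\Lambda u^1)_i=\epsilon/S_{ii}>0$. For small $\epsilon$ and large $C$ we get $A^1=B\setminus\{i,j\}$, and

$$(\Lambda u^2)_i=\frac{\epsilon S_{jj}-S_{ij}}{S_{ii}S_{jj}-S_{ij}^2}<0.\qquad\square$$

## 3. Global convergence results for convex domains

Let $\Sigma$ be the convex hull of $\Gamma$, and suppose that $\Sigma\subset\Omega$. This is automatic if $\Omega$ is convex or $\Gamma$ is a segment. A family of triangulations, indexed by a sequence $h\to0$, is called *locally uniform* if:

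- it is shape regular and its element diameters tend to zero;
- the crack tips are nodes;
- the elements meeting a fixed open neighborhood $Q$ of $\Sigma$ are halves of squares of the lattice $h\mathbb Z^2$.

No angle condition beyond shape regularity is imposed outside $Q$. We write $x_i=(ih,0)$ for the crack nodes.

**Theorem 3.1.** *Let $\Omega$ be a bounded Lipschitz polygon.*

(a) *Let $\Omega$ be convex. For every straight crack and every locally uniform family, all off-diagonal entries of $S$ are negative when $h$ is sufficiently small. On these meshes Algorithm 1 satisfies (6) and stops with $k\le|B|+2$, for all loads and initial data.*

(b) *Let $\Omega$ be non-convex. Then there is a segment $\Gamma\subset\Omega$ such that, for every locally uniform family and all sufficiently small $h$, the matrix $S$ has a positive off-diagonal entry. On these meshes (6) fails for some load vector and some initial data.*

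The proof compares $S$ with an integral kernel. We identify $\mathbb R^2$ with $\mathbb C$. For $\zeta\in\Omega$ let

$$d_\zeta(z)=\frac{\operatorname{Im}(z-\zeta)}{2\pi|z-\zeta|^2}$$

be the potential of a vertical dipole. Let $n_\zeta$ satisfy homogeneous Neumann conditions on $\partial\Omega$, with $n_\zeta-d_\zeta\in H^1(\Omega)$ harmonic. This determines $n_\zeta$ up to a constant. Put

$$\kappa(z,\zeta)=-\partial_yn_\zeta(z),\qquad \rho(z,\zeta)=-\partial_y(n_\zeta-d_\zeta)(z).$$

The function $\rho$ is continuous on $\Omega\times\Omega$. For distinct points on the $x$-axis,

$$\kappa(z,\zeta)=-\frac1{2\pi|z-\zeta|^2}+\rho(z,\zeta). \tag{7}$$

**Lemma 3.2.** *There are numbers $s_l$, independent of $h$, with $s_l<0$ for $l\neq0$ and $l^2s_l\to-1/(2\pi)$ as $|l|\to\infty$, such that for every locally uniform family*

$$S_{ij}=s_{i-j}+h^2\big(\rho(x_i,x_j)+o(1)\big)\quad\text{as } h\to0,$$

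*uniformly in $i,j\in B$.*

*Proof.* Let $V_h$ be the continuous finite element space on the uncracked domain, and let $\varphi_i$ be the hat function at $x_i$. The cracked space is spanned by $V_h$ and the functions $\chi_i=\frac12\operatorname{sign}(y)\varphi_i$, each of which has a unit jump at one node. In $Q$ the stiffness matrix is the five-point stencil. Therefore

$$a(\chi_i,v)=-D_iv\quad(v\in V_h),\qquad a(\chi_i,\chi_j)=\tau_{i-j},$$

where $D_iv=\frac12\big(v(ih,h)-v(ih,-h)\big)$, $\tau_0=1$, $\tau_{\pm1}=-\frac14$, and $\tau_l=0$ otherwise.

Let $n^h_j\in V_h$ solve $a(n^h_j,v)=h^{-1}D_jv$ for all $v\in V_h$. Then $\chi_j+hn_j^h$ minimizes the energy among functions with the same jump. Hence

$$S_{ij}=\tau_{i-j}-hD_in^h_j. \tag{8}$$

(i) *The singular part.* Let $\Delta_1$ be the unscaled five-point Laplacian. By [13, Thm. 4.4.4], $-\Delta_1$ has an even fundamental solution on $\mathbb Z^2$, symmetric in both axes, with

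$$G(z)=-\tfrac1{2\pi}\log|z|+\text{const}+O(|z|^{-2}).$$

Put $H(l,m)=G(l,m-1)-G(l,m+1)$ and $d_j^h(z)=(2h)^{-1}H((z-x_j)/h)$. In $Q$, the lattice function $d_j^h$ satisfies the same difference equations as $n_j^h$. At a fixed distance from $x_j$ it equals $d_{x_j}+O(h)$. Define

$$s_{i-j}=\tau_{i-j}-hD_id_j^h=\tau_{i-j}-\tfrac12H(i-j,1).$$

The function $H$ vanishes for $m=0$ and at infinity. For $m\ge1$, the function $-\Delta_1H$ is the unit mass at $(0,1)$. The maximum principle gives $H(l,1)>0$, so $s_l<0$ for $l\ne0$. Separation of variables gives

$$H(l,1)=\frac1{2\pi}\int_0^{2\pi}e^{-\gamma(\theta)}\cos l\theta\,d\theta,\qquad \gamma(\theta)=2\operatorname{arsinh}\sin\frac\theta2 .$$

The function $e^{-\gamma}$ is smooth on $[0,2\pi]$, with derivatives $-1$ and $1$ at the endpoints. Two integrations by parts give $l^2H(l,1)\to1/\pi$.

(ii) *The regular part.* By (8) and compactness, it remains to show that

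$$h^{-1}D_i(n_j^h-d_j^h)\to-\rho(z,\zeta)\quad\text{whenever } h\to0,\ x_i\to z,\ x_j\to\zeta. \tag{9}$$

We use the interior estimates of [3]. Discrete harmonic functions that are locally bounded in $L^2$ have locally bounded difference quotients of every order. In particular, if they converge in $L^2$, their difference quotients converge locally uniformly.

Choose $\vartheta\in C_c^\infty(Q\cap\Omega)$ equal to one near $\Sigma$. Let $r_h\in V_h$ be $n_j^h$ minus the nodal interpolant of $\vartheta d_j^h$. For $v\in V_h$,

$$a(r_h,v)=h^2\sum_{z'\in h\mathbb Z^2}F_h(z')v(z'),\qquad F_h=h^{-2}\big(\Delta_1(\vartheta d_j^h)-\vartheta\Delta_1d_j^h\big).$$

The function $F_h$ is supported within distance $h$ of the support of $\nabla\vartheta$. By the interior estimates it converges uniformly to $F=2\nabla\vartheta\cdot\nabla d_\zeta+d_\zeta\Delta\vartheta$.

The function $r=n_\zeta-\vartheta d_\zeta$ satisfies $a(r,v)=\int Fv$ for all $v\in H^1(\Omega)$. The two right-hand sides vanish on constants and differ on $V_h$ by $o(1)\|v\|_{H^1}$. Strang's first lemma [2] yields $r_h\to r$ in $H^1(\Omega)/\mathbb R$.

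Near $\Sigma$, the function $r_h=n_j^h-d_j^h$ is discrete harmonic and $r=n_\zeta-d_\zeta$. A second application of the interior estimates proves (9). $\square$

**Lemma 3.3.** *If $\Omega$ is convex, then $\kappa(z,\zeta)<0$ for any two distinct points of $\Omega$ on a horizontal line.*

*Proof.* Let $\Phi$ map the unit disk conformally onto $\Omega$, with $\Phi(0)=\zeta$ and $\Phi'(0)>0$. Translations, dilations and the rotation by $\pi$ preserve the sign of $\kappa$. We may thus assume that $\zeta=0$, $\Phi'(0)=1$ and $z>0$.

The function $\operatorname{Im}(t-1/t)$ has zero normal derivative on the unit circle. Comparing singularities, we find $n_0(\Phi(t))=\frac1{2\pi}\operatorname{Im}(t-1/t)$ up to a constant. For the point $t$ with $\Phi(t)=z$ it follows that

$$-2\pi\kappa(z,0)=\operatorname{Re}\frac{1+t^{-2}}{\Phi'(t)}=\frac1z\operatorname{Re}\Big[\Big(t+\frac1t\Big)\frac{\Phi(t)}{t\Phi'(t)}\Big]. \tag{10}$$

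The Marx–Strohhäcker theorem [14, 16] states that every normalized convex univalent function on the disk satisfies

$$\operatorname{Re}\frac{\Phi(t)}t>\frac12,\qquad \operatorname{Re}\frac{t\Phi'(t)}{\Phi(t)}>\frac12 .$$

So the reciprocals of these two quotients map the disk into $\{|w-1|<1\}$, and both equal one at the origin. With $r=|t|$, the Schwarz lemma gives

$$\Big|\frac t{\Phi(t)}-1\Big|\le r,\qquad \Big|\frac{\Phi(t)}{t\Phi'(t)}-1\Big|\le r .$$

Let $\phi_1,\phi_2$ be the arguments of these reciprocals. Then $|\sin\phi_l|\le r$ and $\cos\phi_l\ge\sqrt{1-r^2}$ for $l=1,2$. Since $\Phi(t)>0$, we have $t=re^{i\phi_1}$. Hence the right-hand side of (10) is a positive multiple of

$$\Big(\frac1r+r\Big)\cos\phi_1\cos\phi_2+\Big(\frac1r-r\Big)\sin\phi_1\sin\phi_2\ \ge\ \Big(\frac1r+r\Big)(1-r^2)-r(1-r^2)=\frac{1-r^2}r>0.\qquad\square$$

**Lemma 3.4.** *If $\Omega$ is not convex, then after a rigid motion there is a closed horizontal segment in $\Omega$ with two distinct interior points $z,\zeta$ such that $\kappa(z,\zeta)>0$.*

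*Proof.* The polygon has a vertex with interior angle $\omega\in(\pi,2\pi)$. Place it at the origin, with the positive $y$-axis as bisector. Near the origin, $\Omega$ is the sector $0<\theta<\omega$ in polar coordinates $(r,\theta)$. The two halves of the $x$-axis are $\theta=\theta_0$ and $\theta=\omega-\theta_0$, where $\theta_0=(\omega-\pi)/2$.

Put $\mu=\pi/\omega$ and $w=r^\mu e^{i\mu\theta}$, and let primes refer to $\zeta$. The Neumann function of the infinite sector is

$$N^0(z,\zeta)=-\frac1{2\pi}\log\big(|w-w'|\,|w-\overline{w'}|\big).$$

It is symmetric, and for $r<r'$ it equals

$$-\frac\mu\pi\log r'+\frac1\pi\sum_{l\ge1}\frac1l\Big(\frac r{r'}\Big)^{l\mu}\cos l\mu\theta\,\cos l\mu\theta'.$$

The dipole potential of the sector is $n^0_\zeta=\partial_{y'}N^0(\cdot,\zeta)$. Take $z=(\epsilon t,0)$ and $\zeta=(-t,0)$ with $0<\epsilon<1$ and $t>0$. At these points $\partial_y=r^{-1}\partial_\theta$ and $\partial_{y'}=-(r')^{-1}\partial_{\theta'}$. Therefore

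$$-\partial_yn_\zeta^0(z)=\frac{\mu^2}{\pi\epsilon t^2}\sum_{l\ge1}l\,\epsilon^{l\mu}\sin l\mu\theta_0\,\sin l\mu(\omega-\theta_0).$$

The first term of the sum is $\epsilon^\mu\sin^2\mu\theta_0>0$. Fix $\epsilon$ so small that the sum is positive. The expression then equals $ct^{-2}$ with $c>0$.

Let $\vartheta$ be a fixed radial cutoff that equals one near the vertex and is supported where $\Omega$ agrees with the sector. On the support of $\nabla\vartheta$, the series with $z$ and $\zeta$ exchanged shows that $n_\zeta^0$ and its gradient are $O(t^{\mu-1})$. Hence $n_\zeta-\vartheta n_\zeta^0$ has energy norm $O(t^{\mu-1})$.

As a function of $w$, this difference extends by even reflection to a harmonic function in a fixed disk. Its $w$-gradient near the origin is thus $O(t^{\mu-1})$. Since $|dw/dz|=O(t^{\mu-1})$ at $z$, we obtain

$$\kappa(z,\zeta)=ct^{-2}+O(t^{2\mu-2}).$$

Fix $t$ so small that this is positive and that the upper half disk of radius $3t$ lies in $\Omega$. For small $y_0>0$, the segment $[-2t,2t]\times\{y_0\}$ lies in $\Omega$. By continuity, $\kappa$ remains positive when both points are raised by $y_0$. $\square$

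*Proof of Theorem 3.1.* By Lemma 3.2 and (7), for each $\epsilon>0$,

$$h^{-2}S_{ij}-\kappa(x_i,x_j)\to0\quad\text{uniformly for } |x_i-x_j|\ge\epsilon. \tag{11}$$

Moreover $c=\inf_{l\ne0}l^2|s_l|$ is positive. So for small $h$ and $i\ne j$,

$$h^{-2}S_{ij}\le-c|x_i-x_j|^{-2}+\max_{\Sigma\times\Sigma}|\rho|+1 .$$

This is negative if $|x_i-x_j|<\epsilon$, for a suitable fixed $\epsilon$. In case (a), Lemma 3.3 and compactness bound $\kappa$ above by a negative constant on the remaining pairs, and (11) applies. In case (b), apply (11) to nodes converging to the two points of Lemma 3.4. The assertions on Algorithm 1 follow from Proposition 2.1. $\square$

## 4. Cycling and an exponential lower bound

In this section a *uniform mesh* consists of the halves of the squares of $h\mathbb Z^2$ contained in $\overline\Omega$. Each square contributes to $a(u,u)$ one half of the sum of the squared differences of $u$ along its four sides, whichever diagonal is used. In particular, $L$ is a nonsingular M-matrix.

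**Theorem 4.1.** *In each of the following cases there are a Lipschitz polygon $\Omega$ with holes, a straight crack $\Gamma\subset\Omega$, a piecewise constant traction $g$ and a number $h_0>0$ for which Algorithm 1 behaves as stated. This holds for the standard initialization, every $\alpha>0$, and every uniform mesh with $h=h_0/\nu$, $\nu=1,2,\dots$*

(a) *The crack has four components, and the algorithm cycles with period four.*

(b) *For any given odd $m\ge1$, the crack has $n=13m+12$ components, and the algorithm stops at*

$$k=2(m+3)(2^m+1)>2^{n/13}.$$

*The mesh of size $h_0$ has $N\le n^{c_0}$ unknowns, where $c_0$ is an absolute constant.*

We first construct such runs for a network problem. We then show that a perforated plate reproduces them step by step.

**4.1. A network problem.** Let $(V,E)$ be a directed graph without loops. Each vertex has a *level* $\ell_v\in\{2,4\}$ and a *threshold* $q_v\in\{1,3\}$. Each edge has a *weight* $\beta_e\in\{2,6\}$. The unknowns are $z_\mu$ for $\mu\in\{o\}\cup V\cup E$, where $o$ is an extra index and $z_o=0$. We minimize

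$$\sum_{v\in V}\Big(\frac{q_v}{2\ell_v}(z_v-z_o)^2+q_v(z_v-z_o)\Big)+\sum_{e=(v,w)\in E}\Big(\frac{\beta_e}2(z_e-z_w)^2+\beta_e(z_e-z_w)\Big) \tag{12}$$

subject to

$$z_v-z_o\ge0\quad(v\in V),\qquad z_v-z_e\ge0\quad(e=(v,w)\in E).$$

Thus a spring of stiffness $q_v/\ell_v$ joins $v$ to $o$, and a spring of stiffness $\beta_e$ joins $e=(v,w)$ to $w$.

Write (12) as $\frac12z^\top\hat Lz-\hat f^\top z$ and the constraints as $\hat\Lambda z\ge0$, keeping the index $o$. Then $\hat L$ is the weighted Laplacian of a tree, and the entries of $\hat f$ sum to zero. Deleting the index $o$ gives a problem (1) with a nonsingular M-matrix and with $n=|V|+|E|$ unknowns and constraints. We call the entries of $\hat\Lambda z$ *gaps*, and we denote pressures and active sets by $\hat p$ and $\hat A$.

For $X\subseteq V$ define

$$Y(X)=\{(v,w)\in E: v\in X,\text{ and } w\notin X\text{ or }\ell_v>\ell_w\},$$

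$$T(X)=\Big\{w\in V:\sum_{e\in Y(X)\text{ entering }w}\beta_e-\sum_{e\in Y(X)\text{ leaving }w}\beta_e>q_w\Big\}.$$

Put $X_0=V$ and $X_{t+1}=T(X_t)$.

**Lemma 4.2.** *With the standard initialization, Algorithm 1 applied to (12) produces*

$$\hat A^{2t-1}=V\setminus X_t,\qquad \hat A^{2t}=V\cup Y(X_t),\qquad t\ge0,$$

*until it stops. In every iterate $|z_\mu|\le5$. The gaps of the inactive constraints and the pressures of the active constraints are non-zero integers.*

*Proof.* We have $\hat A^{-1}=\emptyset=V\setminus X_0$. Suppose the active set is $V\setminus X$, and let $\mathbb 1$ be the indicator function of $X$. The solution of (4) is

$$z_v=-\ell_v\mathbb 1(v),\qquad z_e=z_w-1\quad(e=(v,w)),\qquad \hat p_v=q_v\quad(v\notin X).$$

The gap of $v\in X$ is $-\ell_v<0$. The gap of $e=(v,w)$ is the odd number $1-\ell_v\mathbb 1(v)+\ell_w\mathbb 1(w)$, which is negative exactly for $e\in Y(X)$. By (5), the next active set is $V\cup Y(X)$.

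For this active set, $z_v=0$ for all $v$. An edge outside $Y(X)$ has $z_e=-1$ and gap one. An edge in $Y(X)$ has $z_e=0$ and $\hat p_e=-\beta_e<0$. So all edges are inactive in the next step. The equation for $z_w$ gives

$$\hat p_w=q_w-\sum_{e\in Y(X)\text{ entering }w}\beta_e+\sum_{e\in Y(X)\text{ leaving }w}\beta_e .$$

This number is odd, and it is negative exactly for $w\in T(X)$. $\square$

*A cycle.* Take two vertices $v,w$ with levels $4$ and $2$, both edges between them, thresholds one and weights two. Then $X_1=\{w\}$, $X_2=\{v\}$ and $X_3=\{w\}$. The active sets

$$V\cup\{(v,w)\},\qquad \{v\},\qquad V\cup\{(w,v)\},\qquad \{w\} \tag{13}$$

repeat forever. This example has four constraints.

**4.2. A binary counter.** Let $m$ be odd and $P=m+3$. The vertices are

$$c_i,\ v_i,\ w_i\ \ (0\le i\le m),\qquad \sigma_i\ \ (0\le i<m),\qquad r_1,\dots,r_{m+2}.$$

The $c_i$ and $\sigma_i$ have level four, and all other vertices have level two. The $c_i$ have threshold three, and all other vertices have threshold one. The edges are as follows.

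| Part | Weight 2 | Weight 6 |
|---|---|---|
| digit $i$, $0\le i<m$ | $v_i\rightleftarrows w_i$, $c_i\to w_i$, $c_i\to c_{i+1}$, $v_i\to c_{i+1}$, $\sigma_i\to v_i$ | $c_{i+1}\to w_i$ |
| switch | $v_m\rightleftarrows w_m$, $w_m\to c_0$ | $c_m\to w_m$ |
| clock | $c_0\to r_1\to\dots\to r_{m+2}\to c_0$ | |

Thus $|V|=5m+5$, $|E|=8m+7$ and $n=13m+12$. The pair $v_i,w_i$ stores a digit, and $c_i$ passes a carry. The clock adds one to the counter every $P$ time units until an overflow turns off the switch.

**Lemma 4.3.** *For this graph, Algorithm 1 with the standard initialization stops at $k=2P(2^m+1)$.*

*Proof.* The set $Y(V)$ consists of the edges from level four to level two. Hence

$$X_1=\{r_1,w_m\}\cup\{v_i,w_i:i<m\}.$$

The $\sigma_i$ have no entering edges and never reappear.

Identify a vertex with the statement that it belongs to $X_t$, and let a prime refer to $X_{t+1}$. Put $r_0=c_0$. For $t\ge1$, the definition of $T$ gives

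$$\begin{aligned}
c_0'&=\neg c_0\wedge r_{m+2}\wedge w_m, & c_{i+1}'&=\neg c_{i+1}\wedge c_i\wedge v_i\quad(i<m),\\
w_m'&=c_m\vee(\neg w_m\wedge v_m), & w_i'&=c_{i+1}\vee\big(\neg w_i\wedge(c_i\vee v_i)\big)\quad(i<m),\\
r_j'&=\neg r_j\wedge r_{j-1}, & v_i'&=\neg v_i\wedge w_i\quad(i\le m).
\end{aligned}$$

These rules require that $X_t$ contain neither $\{c_0,r_1\}$ nor $\{c_i,w_i\}$ with $i<m$, which will be the case throughout. They use that an entering edge of weight six exceeds the threshold even after all leaving edges are subtracted.

It follows that $X_2=\{r_2,v_m\}$. From then on, $v_m$ is present at even times and $w_m$ at odd times, until $c_m$ appears. Since $m+2$ is odd, we get $X_{m+2}=\{r_{m+2},w_m\}$ and $X_P=\{c_0,v_m\}$.

For $i<m$, say that digit $i$ is *zero* at time $t$ if neither $v_i$ nor $w_i$ is present. Say that it is *one* if exactly $v_i$ is present and $t-i$ is even, or exactly $w_i$ is present and $t-i$ is odd. A digit keeps its value in the absence of $c_i$ and $c_{i+1}$.

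We claim that, for $1\le l\le2^m$, the set $X_{lP}$ consists of $c_0$, $v_m$ and the digits of the binary expansion of $l-1$. This holds for $l=1$. Assume it for some $l$, and put $\tau=lP$, which is even. Suppose that $c_i$ is present at time $\tau+i$, where $i<m$.

- If digit $i$ is one, then the vertices present among $c_i,c_{i+1},v_i,w_i$ at the times $\tau+i,\dots,\tau+i+3$ are
$$\{c_i,v_i\},\qquad \{c_{i+1},w_i\},\qquad \{v_i,w_i\},\qquad \emptyset .$$
The digit becomes zero and the carry moves on.
- If digit $i$ is zero, then $w_i$ appears at time $\tau+i+1$ and $c_{i+1}$ does not. The digit becomes one and the carry stops.

So the counter is increased by one modulo $2^m$, and this is complete at time $\tau+m+2$. Meanwhile $r_j$ is present exactly at time $\tau+j$. If $l<2^m$, the carry does not reach $c_m$. Then $r_{m+2}$ and $w_m$ are both present at time $\tau+m+2$, and the claim follows for $l+1$.

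If $l=2^m$, then $c_m$ and $w_m$ are present at the odd time $\tau+m$. Both $v_m$ and $w_m$ are present one time unit later, and then both disappear. All digits are now zero. Hence $X_{\tau+m+2}=\{r_{m+2}\}$ and $X_{\tau+P}=\emptyset$.

Put $t_*=P(2^m+1)$. For $t<t_*$, both $X_t$ and $Y(X_t)$ are non-empty. By Lemma 4.2, two consecutive active sets first coincide at $k=2t_*$. $\square$

A terminating run repeats no active set before it stops, so it has at most $2^n$ steps. For network problems, Lemma 4.3 is therefore optimal up to the constant in the exponent.

For the next subsection, order the vertices as

$$c_0,w_0,\sigma_0,v_0,\ \ c_1,w_1,\sigma_1,v_1,\ \ \dots,\ \ c_m,w_m,v_m,\ \ r_1,\dots,r_{m+2}.$$

In this order no two edges have interlacing endpoints. The same is trivially true of the example (13).

**4.3. Construction of the domain.** Let $(V,E)$ be either of the two graphs. We first draw a skeleton.

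Going through the vertices in order, reserve for each $v$ a block of consecutive multiples of four on the $x$-axis. The block has one point for each edge incident to $v$, followed by two more points $\xi_v$ and $\xi_v+4$. Each edge $e=(v,w)$ thereby receives a point $\xi_e$ in the block of $v$ and a point $\xi_e'$ in the block of $w$. Since edges do not interlace, this can be done so that the intervals between $\xi_e$ and $\xi_e'$ are pairwise nested or disjoint.

The skeleton consists of:

- a horizontal frame at height four, extending over all blocks;
- for each $v$, a horizontal bar at height one, from the first point of its block to $\xi_v$;
- for each $v$, the path through $(\xi_v,4)$, $(\xi_v,-1)$, $(\xi_v+4,-1)$, $(\xi_v+4,4)$;
- for each $e$, the path through $(\xi_e,1)$, $(\xi_e,-D_e)$, $(\xi_e',-D_e)$, $(\xi_e',1)$, where $D_e=|\xi_e-\xi_e'|$.

The paths are pairwise disjoint, and the total length is $O(n^2)$. The *spring* of $v$ is the segment from $(\xi_v,2)$ to $(\xi_v,3)$. The *spring* of $e$ is a unit segment starting at the midpoint of the horizontal part of its path. The *contacts* are the points $(\xi_j,0)$ with $j\in V\cup E$.

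Removing the springs and contacts leaves one component for each index $\mu\in\{o\}\cup V\cup E$. The frame belongs to $o$, the bar of $v$ belongs to $v$, and the part of the path of $e$ between its contact and its spring belongs to $e$. The springs join these components as in (12). At the contact of $v$, component $v$ lies above component $o$. At the contact of $e=(v,w)$, component $v$ lies above component $e$.

Let $\delta^{-1}$ be a multiple of four with $\delta<1/24$. We thicken the skeleton in three ways.

1. Replace every point that is not interior to a spring by the axis-parallel square of side $2\delta$ centered at it. Cutting the resulting set along $y=0$ at the contacts gives *bodies* $W_\mu$.
2. Replace the remaining part of a spring of stiffness $\gamma$ by a centered rectangle of length $1-2\delta$ and width $8\gamma\delta^2$.
3. At each contact add the *flange* $[\xi_j-\frac32,\xi_j+\frac32]\times[-\delta^3,\delta^3]$.

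Let $\Omega$ be the interior of the union of these sets. It is a Lipschitz polygon with vertices in $\delta^3\mathbb Z^2$. The components of the crack are

$$\Gamma_j=[\xi_j-1,\xi_j+1]\times\{0\}\subset\Omega,\qquad j\in V\cup E.$$

We put $h_0=\delta^3$.

For each body choose a mesh-aligned segment of length $\delta$ in $\partial W_\mu\cap\partial\Omega\cap\{|y|>\frac12\}$. Let $\bar\varphi_\mu$ denote the mean of a function $\varphi$ over this segment. Put

$$\varepsilon=\frac{8\delta^2}{1-2\delta},$$

and let $g=\varepsilon\hat f_\mu/\delta$ on the segment of $W_\mu$ and $g=0$ elsewhere. Then $g$ has mean zero, and

$$\langle g,\varphi\rangle=\varepsilon\hat f^\top\bar\varphi. \tag{14}$$

**4.4. The finite element iterates.** From now on, $C$ and the constants in $O(\cdot)$ are bounded by fixed polynomials in $n$. They do not depend on $\delta$, $h$ or the active set. We write $\|\cdot\|$ for the norm of $L^2(\Omega\setminus\Gamma)$.

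**Lemma 4.4.** *Let $\hat A$ be one of the active sets in Lemma 4.2, and let $(z,\hat p)$ be the corresponding network solution. On a uniform mesh with $h=h_0/\nu$, let $(u,p)$ solve (4) with the doubled nodes of the cracks $\Gamma_j$, $j\in\hat A$, as active set. If $\delta^{-1}$ exceeds a fixed polynomial in $n$, then for every doubled node $i$ on $\Gamma_j$,*

$$\operatorname{sign}(\Lambda u)_i=\operatorname{sign}(\hat\Lambda z)_j\quad(j\notin\hat A),\qquad \operatorname{sign}p_i=\operatorname{sign}\hat p_j\quad(j\in\hat A).$$

*Proof.* (i) *Means.* Let $\varphi\in H^1(\Omega\setminus\Gamma)$. Let $I\subset W_\mu$ be an axis-parallel segment with $\delta^2\le|I|\le2\delta$, and take traces from within $W_\mu$. We claim that

$$\Big|\frac1{|I|}\int_I\varphi-\bar\varphi_\mu\Big|\le C\delta^{-1/2}\|\nabla\varphi\|. \tag{15}$$

The body is a side-connected union of at most $C/\delta$ squares of side $\delta$. By the Poincaré inequality, the means over two adjacent squares differ by at most a constant times the $L^2$-norm of $\nabla\varphi$ on their union. Summing along a chain and using the Cauchy–Schwarz inequality bounds the difference of the means over any two squares by $C\delta^{-1/2}\|\nabla\varphi\|$. On each square $Q$ meeting $I$, the trace inequality gives

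$$\int_{I\cap Q}|\varphi-\operatorname{mean}_Q\varphi|^2\le C\delta\|\nabla\varphi\|^2.$$

Since $|I|\ge\delta^2$, the claim follows.

The means over the two ends of a spring differ by at most $C\delta^{-1}\|\nabla\varphi\|$. The springs connect all bodies, so

$$|\bar\varphi_\mu-\bar\varphi_{\mu'}|\le C\delta^{-1}\|\nabla\varphi\|\quad\text{for all }\mu,\mu'. \tag{16}$$

(ii) *The energy error.* Let $\psi_j(x)$ equal one for $|x-\xi_j|\le\delta$, zero for $|x-\xi_j|\ge1$, and be linear in between. For a network vector $z$, define a finite element function $U[z]$ as follows. It equals $z_\mu$ on $W_\mu$ and is linear along each spring. On the upper and lower halves of the $j$th flange it equals

$$\tfrac12(z_++z_-)\pm\tfrac12\psi_j(x)(z_+-z_-),$$

where $z_\pm$ are the values on the bodies above and below the contact. Its jump on $\Gamma_j$ is $\psi_j\,(\hat\Lambda z)_j$, and $\overline{U[z]}=z$.

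Suppose that $|z_\mu|\le5$. A spring of stiffness $\gamma$ contributes to $a(U[z],\varphi)$ exactly $\varepsilon\gamma$ times the difference of $z$ times the difference of the end means of $\varphi$. On the flanges, $\nabla U[z]$ has norm $O(\delta^{3/2})$. With (15) we obtain

$$\|\nabla U[z]\|\le C\delta,\qquad \big|a(U[z],\varphi)-\varepsilon z^\top\hat L\bar\varphi\big|\le C\delta^{3/2}\|\nabla\varphi\|. \tag{17}$$

Now let $z$ be the network solution, so that $\hat Lz-\hat f=\hat\Lambda^\top\hat p$. This includes the row of $o$, because the entries on each side sum to zero. Put $\eta=u-U[z]$. For $j\in\hat A$, the function $\eta$ has no jump on $\Gamma_j$. Applying (15) from both sides gives $|(\hat\Lambda\bar\eta)_j|\le C\delta^{-1/2}\|\nabla\eta\|$. Since $\hat p$ vanishes outside $\hat A$, (4), (14) and (17) yield

$$\|\nabla\eta\|^2=\langle g,\eta\rangle-a(U[z],\eta)\le-\varepsilon\hat p^\top\hat\Lambda\bar\eta+C\delta^{3/2}\|\nabla\eta\|\le C\delta^{3/2}\|\nabla\eta\|.$$

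Therefore

$$\|\nabla\eta\|\le C\delta^{3/2}. \tag{18}$$

(iii) *A local maximum principle.* Fix $j$. The matrices and the load vector do not depend on the diagonals, so we may assume that the mesh is symmetric about $y=0$ near the $j$th contact. There, put

$$\tilde u(x,y)=u(x,y)-u(x,-y),\qquad y\ge0,$$

with $\tilde u=[\![u]\!]$ on $y=0$.

On each of the two rectangles $|x-\xi_j|\le\delta$, $\frac14\le|y|\le\frac12$, the function $U[z]$ is constant. By (18) there is a mesh line $y=y_0\in[\frac14,\frac12]$ such that, on $I_0=[\xi_j-\delta,\xi_j+\delta]\times\{y_0\}$,

$$\int_{I_0}|\partial_x\tilde u|^2\le C\delta^3,\qquad\text{and hence}\qquad \max_{I_0}\tilde u-\min_{I_0}\tilde u\le C\delta^2. \tag{19}$$

Let $R$ be the union of the upper half of the flange and the rectangle $[\xi_j-\delta,\xi_j+\delta]\times[0,y_0]$. Let $a_R$ be the Dirichlet form on $R$. No load acts on $R$ or on its mirror image. Testing (4) with odd functions gives

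$$a_R(\tilde u,\varphi_i)=\begin{cases}0&\text{at nodes of } R\text{ with } 0<y<y_0,\\ 2p_i&\text{at doubled nodes},\end{cases} \tag{20}$$

where $\varphi_i$ is the hat function. At all other nodes of $R$ on $y=0$ we have $\tilde u=0$.

If $j\notin\hat A$, then $p_i=0$ on $\Gamma_j$. If $j\in\hat A$, then $\tilde u=0$ on $y=0$, and (20) reads $2p_i=-\tilde u(ih,h)$. The strong discrete maximum principle now gives the following statement.

$(*)$ *If $\tilde u$ has one strict sign on $I_0$, then all jumps on $\Gamma_j$ have that sign when $j\notin\hat A$, and all pressures on $\Gamma_j$ have the opposite sign when $j\in\hat A$.*

(iv) *Inactive cracks.* By (15), (16) and (18), the mean of $\tilde u$ over $I_0$ is $(\hat\Lambda z)_j+O(\delta^{1/2})$. For $j\notin\hat A$ we have $|(\hat\Lambda z)_j|\ge1$. For small $\delta$, the assertion follows from (19) and $(*)$.

(v) *Active cracks.* Let $j\in\hat A$. There is a network vector $z^j$ with entries in $\{0,\pm1\}$ whose $j$th gap is one and whose other gaps vanish. For $j=v$, take the value one at $v$ and at the edges leaving $v$. For $j=e$, take the value $-1$ at $e$. In both cases all other entries are zero.

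Put $\Pi=\sum_i\psi_j(ih)p_i$, where the sum runs over the doubled nodes of $\Gamma_j$. By (4), (14), (17) and (18),

$$\Pi=a(\eta,U[z^j])+a(U[z],U[z^j])-\langle g,U[z^j]\rangle=\varepsilon\hat p_j+O(\delta^{5/2}). \tag{21}$$

Since $|\hat p_j|\ge1$, for small $\delta$ the number $\Pi$ has the sign of $\hat p_j$, and $|\Pi|\ge\delta^2$.

Suppose that $\tilde u$ has a zero on $I_0$. Then (19) and the maximum principle give $|\tilde u|\le C\delta^2$ on $R$. Let $\Psi$ be the finite element function on $R$ that equals $\psi_j(x)$ for $y\le\delta$ and decreases linearly in $y$ to zero between $y=\delta$ and $y=y_0$. By (20), $2\Pi=a_R(\tilde u,\Psi)$.

The gradient of $\Psi$ is constant and bounded on each of three rectangles, and it vanishes elsewhere. It points along these rectangles, whose widths are $2\delta$, $\delta^3$ and $\delta^3$. Integrating along them gives

$$|\Pi|\le C\delta\max_R|\tilde u|\le C\delta^3,$$

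which is a contradiction for small $\delta$.

Thus $\tilde u$ has one strict sign on $I_0$. By $(*)$, all pressures on $\Gamma_j$ have a common strict sign. The weights $\psi_j(ih)$ are positive, so this is the sign of $\Pi$, and hence of $\hat p_j$.

Every smallness requirement above has the form $C\delta^{1/2}<1$. It is therefore met once $\delta^{-1}$ exceeds a fixed polynomial in $n$. $\square$

*Proof of Theorem 4.1.* Apply the construction to the graph of (13) for part (a), and to the counter for part (b). Choose the largest admissible $\delta$ that satisfies the bound in Lemma 4.4.

Both standard initializations correspond to the empty active set. By Lemma 4.4, (5) and induction, $A^k$ consists exactly of the doubled nodes of the cracks $\Gamma_j$ with $j\in\hat A^k$. This holds for every $k$ and every $\nu$. The stated behavior now follows from (13) and Lemma 4.3. Finally, for $h=h_0$ we have $N\le C\delta^{-6}$, which is polynomial in $n$. $\square$

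Both theorems concern the scalar problem (3), and neither makes a claim about the Lamé system. The examples of Theorem 4.1 use holes and several crack components. For a single segment in a simply connected polygon, Theorem 3.1(b) shows that monotonicity can fail. Whether the method can also cycle there is left open.
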